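\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{assA}{A1}
\newtheorem*{assB}{A2}
\newtheorem*{assI}{IND}
\newtheorem*{assU}{UGE}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zs}{\mathsf{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\bar{\mathbf{A}}}
\newcommand{\tA}{\tilde{\mathbf{A}}}
\newcommand{\CA}{\mathrm{C}_{\mathbf{A}}}
\newcommand{\cA}{\mathrm{c}_{\mathbf{A}}}
\newcommand{\kq}{\kappa_Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\se}{\|\varepsilon\|_\infty}
\newcommand{\ts}{\theta^\star}
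\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\MK}{\mathrm{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\SI}{\Sigma_\varepsilon}
\newcommand{\SM}{\Sigma_\varepsilon^{(\mathrm{M})}}
\newcommand{\err}{\bA(\bar\theta_n-\ts)}
\newcommand{\Sadd}{S^{\mathsf{add}}}
\newcommand{\Smul}{S^{\mathsf{mul}}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Finite-time Bounds for Polyak--Ruppert Averaged
Linear Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Durmus, Moulines, Naumov and Samsonov bounded the $p$-th moments of
Polyak--Ruppert averaged linear stochastic approximation with constant step
size, for independent and for uniformly geometrically ergodic observations.
We give a short, self-contained proof of their theorems. The last iterate is
controlled by a one-step drift inequality, and the average by two elementary
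martingale inequalities. Products of random matrices, perturbation expansions,
coupling and concentration inequalities for Markov chains are not needed. The
argument also removes the factor $\log d$ from the step size, and the factor
$\log n$ from the Markovian remainder, which becomes $p(\tm/n)^{2/3}$.
\end{abstract}

\section{Introduction}

Linear stochastic approximation (LSA) estimates the solution $\ts\in\R^d$ of
$\bA\theta=\bar\bb$ from noisy evaluations of the coefficients. One is given
measurable maps $\A:\Zs\to\R^{d\times d}$ and $\bb:\Zs\to\R^d$, whose means
under a probability measure $\pi$ are $\bA$ and $\bar\bb$, and a sequence
$(Z_k)_{k\ge0}$ of one of two kinds:
\begin{enumerate}
\item independent draws from $\pi$;
\item a Markov chain with invariant law $\pi$ and arbitrary initial law.
\end{enumerate}
Given a step size $\alpha>0$, a deterministic $\theta_0\in\R^d$ and an even
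$n\ge2$, the iterates and their Polyak--Ruppert average (LSA-PR) are
\begin{equation}\label{eq:lsa}
\theta_{k+1}=\theta_k-\alpha\{\A(Z_{k+1})\theta_k-\bb(Z_{k+1})\},
\qquad
\bar\theta_n=\frac2n\sum_{k=n/2}^{n-1}\theta_k .
\end{equation}
Averaging goes back to \citet{Ruppert} and \citet{PJ}. For the asymptotic
theory, see \citet{BMP} and \citet{KY}.

For independent observations, finite-time deviation bounds were obtained by
\citet{Mou20} for the average and by \citet{Tight} for the last iterate. For
Markovian observations, \citet{SY} bounded moments of the last iterate by a
Lyapunov argument, and \citet{Mou21} found the instance-optimal mean squared
error of the average. Our subject is the work of \citet{DMNS}, abbreviated
DMNS and cited with its arXiv numbering. It bounds the $p$-th moment of the
LSA-PR error in both settings. The leading term is governed by the covariance
in the central limit theorem, and the remainder is explicit in $p$, $n$ and the
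mixing time $\tm$.

The proof in DMNS has several layers. Products of the random matrices
$\mathrm I-\alpha\A(Z_k)$ are bounded in Schatten norms, following
\citet{HNTW}. The error is split into four pieces by the expansion of
\citet{AMP}, and each piece is estimated. The Markovian case also uses
Berbee's coupling, a bounded-differences inequality for Markov chains, and the
Rosenthal inequality of \citet{Ros}.

Later work has carried the expansion further \citep{LNS,BMNS}, and has obtained
dimension-free step sizes in the special case of temporal difference learning
\citep{STNM}. Methods based on the Poisson equation have been developed for
neighbouring questions. \citet{AMZ} use a Poisson-corrected exponential
Lyapunov function, with finite state space and decreasing steps. \citet{ZX}
treat the average for fixed $p$ and $d$, taking moment stability as a
hypothesis. We know of no shorter proof of the theorems of DMNS than the
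original one.

\paragraph{Contributions and organization.}
We prove Theorems~1--4 and Corollaries~1--2 of DMNS, under the same assumptions
and for a larger range of step sizes. (A misprinted exponent has to be
corrected; see Remark~\ref{rem:misprint}.) The matrix products and the
expansion are replaced by one scalar recursion for a moment of $\theta_k-\ts$.
The three tools for Markov chains are replaced by cutting a martingale into
blocks. We do not revisit the extension to sub-Gaussian noise in the appendix
of DMNS.

The devices themselves are classical. Lemma~\ref{lem:mart} is known, and is
proved here for completeness. Correcting a Lyapunov function by the solution of
a Poisson equation is the perturbed Lyapunov function method \citep{BMP,KY},
and the martingale approximation is that of \citet{Gordin}. Our contribution is
a choice of Lyapunov function and of block length with which these devices give
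the required dependence on $p$ and $\tm$.

Section~\ref{sec:prelim} contains the error decomposition and the assumptions.
Sections~\ref{sec:iid} and~\ref{sec:markov} state the results for independent
and Markovian noise. Appendix~\ref{app:const} compares constants with DMNS.
The whole proof is in Appendices~\ref{app:iid}--\ref{app:tech}.

\section{Error decomposition for LSA and LSA-PR}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms,
$\|f\|_\infty=\sup_z\|f(z)\|$, and $\|Y\|_p=\E^{1/p}[\|Y\|^p]$. Conditional
expectation given $\mathcal F_k=\sigma(Z_0,\dots,Z_k)$ is denoted by $\E_k$.
Put $x_k=\theta_k-\ts$, $\tA(z)=\A(z)-\bA$ and $\eps(z)=\A(z)\ts-\bb(z)$. Then
\begin{equation}\label{eq:rec}
x_{k+1}-x_k=-\alpha\{\A(Z_{k+1})x_k+\eps(Z_{k+1})\}
=-\alpha\bA x_k-\alpha\{\tA(Z_{k+1})x_k+\eps(Z_{k+1})\}.
\end{equation}

\paragraph{Decomposition of the average.}
Let $m=n/2$. As in \citet{Mou20} and DMNS, we sum \eqref{eq:rec} over
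$m\le k<n$ to get
\begin{equation}\label{eq:avg}
m\,\err=\frac{x_m-x_n}{\alpha}-\Sadd-\Smul,\qquad
\Sadd=\sum_{k=m}^{n-1}\eps(Z_{k+1}),\quad
\Smul=\sum_{k=m}^{n-1}\tA(Z_{k+1})x_k .
\end{equation}
The error $x_k$ will not be decomposed any further.

\paragraph{Assumptions.}
The following conditions, which are those of DMNS, hold throughout.
\begin{assA}
$\CA=\|\A\|_\infty\vee\|\tA\|_\infty$ is finite, and every eigenvalue of $\bA$
has positive real part.
\end{assA}
\begin{assB}
$\pi(\A)=\bA$, $\pi(\bb)=\bar\bb$, and $\se$ is finite.
\end{assB}
In particular $\pi(\tA)=0$, $\pi(\eps)=0$, and each $x_k$ is a bounded random
vector.

\paragraph{The Lyapunov norm.}
Let $Q=\int_0^\infty\e^{-t\bA^\top}\e^{-t\bA}\,\mathrm dt$. This matrix is
positive definite and solves $\bA^\top Q+Q\bA=\mathrm I$. We keep the constants
of DMNS,
\[
a=\frac1{2\|Q\|},\qquad
\kq=\frac{\lambda_{\max}(Q)}{\lambda_{\min}(Q)},\qquad
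\cA=\frac{a}{8\kq\CA^2}.
\]
Let $\langle x,y\rangle=x^\top Qy/\lambda_{\min}(Q)$, with norm $|x|$, and let
$|Y|_p=\E^{1/p}[|Y|^p]$. Since $x^\top Q\bA x=\|x\|^2/2$ and $\|\bA\|\le\CA$,
\begin{equation}\label{eq:geom}
\|x\|\le|x|\le\sqrt{\kq}\,\|x\|,\qquad
\langle x,\bA x\rangle\ge a|x|^2,\qquad
a\le\CA,\qquad a\cA\le\CA\cA\le1/8 .
\end{equation}

\paragraph{Martingale inequalities.}
We need two of them, both proved in Appendix~\ref{app:tech} by Taylor's
formula.

\begin{lemma}\label{lem:mart}
Let $p\ge2$. The following statements hold for bounded random vectors, and
remain true with $|\cdot|$ in place of $\|\cdot\|$.
\begin{enumerate}
\item[(a)] If $\E[Y\mid U]=0$, then
$\|U+Y\|_p^2\le\|U\|_p^2+(p-1)\|Y\|_p^2$. Consequently, martingale differences
$Y_1,\dots,Y_J$ satisfy $\|\sum_jY_j\|_p^2\le p\sum_j\|Y_j\|_p^2$.
\item[(b)] Let $Y_1,\dots,Y_J$ be martingale differences for a filtration
$(\mathcal G_j)$. If $\|Y_j\|\le b$ and
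$\E[\|Y_j\|^2\mid\mathcal G_{j-1}]\le v_j$ almost surely, for constants $b$ and
$v_j$, then $\|\sum_jY_j\|_p\le(\e p\sum_jv_j)^{1/2}+pb$.
\end{enumerate}
\end{lemma}

Part (a) expresses the $2$-smoothness of $L^p$; see \citet{Pinelis},
\citet{Rio} and \citet[Proposition~4.3]{HNTW}. Up to constants, part (b) is a
special case of \citet[Theorem~4.1]{Pinelis}.

\section{Moment and High-probability Bounds under Independent Noise}
\label{sec:iid}

\begin{assI}
The variables $(Z_k)_{k\ge0}$ are independent with common law $\pi$.
\end{assI}
Let $\SI=\pi(\eps\eps^\top)$. The main result for this setting is as follows.

\begin{theorem}\label{th:iid}
Assume A1, A2 and IND. Let $p\ge2$, let $n\ge2$ be even, and take
$\alpha=c/(p\sqrt n)$ with $0<c\le\cA$. Then
\begin{equation}\label{eq:iid}
\|\err\|_p\le\sqrt{\frac{2\e p\Tr\SI}{n}}
+8\sqrt{\frac{\kq}{ac}}\,\frac{p\se}{n^{3/4}}
+\frac{5\sqrt{\kq}\,p}{c\sqrt n}\,\|\theta_0-\ts\|
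\exp\Bigl\{-\frac{ac\sqrt n}{4p}\Bigr\}.
\end{equation}
\end{theorem}

The choice $c=\cA/(1+\log d)$ gives Theorem~1 of DMNS, without its term
$\se p^2/n$. With $c=\cA$, the dimension appears neither in the step size nor
in the constants.

\paragraph{Bound for the non-averaged iterates.}
\citet{Tight} and DMNS apply the smoothness inequality to products of matrices,
and pay for the Schatten norm with a factor $\log d$ in the step size. We apply
it directly to \eqref{eq:rec}, additive noise included.

\begin{proposition}\label{pr:iid}
Assume A1, A2 and IND. For $p\ge2$, $0<\alpha\le\cA/p$ and $k\ge0$,
\[
\|x_k\|_p\le X_k:=\sqrt{\kq}\,\e^{-\alpha ak/2}\|x_0\|
+\sqrt{2\kq\alpha p/a}\;\se .
\]
\end{proposition}

\paragraph{Plan of the proof of Theorem~\ref{th:iid}.}
Both sums in \eqref{eq:avg} are martingales. Lemma~\ref{lem:mart} and
Proposition~\ref{pr:iid} therefore give a bound for every admissible step size,
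from which Theorem~\ref{th:iid} follows by substitution.

\begin{theorem}\label{th:iidgen}
Assume A1, A2 and IND. For $p\ge2$, even $n\ge2$ and $0<\alpha\le\cA/p$,
\[
\|\err\|_p\le\sqrt{\frac{2\e p\Tr\SI}{n}}+\frac{2p\se}{n}
+\Bigl\{\frac4{\alpha n}+\CA\Bigl(1\wedge\sqrt{\frac{2p}{n}}\Bigr)\Bigr\}
X_{n/2}.
\]
\end{theorem}

This implies Theorem~2 of DMNS, including its explicit constants
(Appendix~\ref{app:const}). Markov's inequality
$\mathbb P(\|Y\|>\e\|Y\|_p)\le\e^{-p}$ then yields their Corollary~1, in the
following form.

\begin{corollary}
Let $\delta\in(0,1)$ and take $p=\log(3\e/\delta)$ in Theorem~\ref{th:iid}.
With probability at least $1-\delta$, $\|\err\|$ is at most $\e$ times the
right-hand side of \eqref{eq:iid}.
\end{corollary}

\section{Moment and High-probability Bounds under Markovian Noise}
\label{sec:markov}

\begin{assU}
$(Z_k)_{k\ge0}$ is a Markov chain with kernel $\MK$, invariant law $\pi$ and
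arbitrary initial law. For some integer $\tm\ge1$ and all $k\ge1$,
\[
\sup_{z,z'}\tfrac12\|\MK^k(z,\cdot)-\MK^k(z',\cdot)\|_{\mathsf{TV}}
\le4^{-\lfloor k/\tm\rfloor}.
\]
\end{assU}

Set $\tau=3\tm$. For a bounded measurable $f$ with scalar, vector or matrix
values, UGE gives
$\|\MK^kf-\pi(f)\|_\infty\le2\cdot4^{-\lfloor k/\tm\rfloor}\|f\|_\infty$. Hence
\begin{equation}\label{eq:mix}
\sum_{k\ge1}\|\MK^kf-\pi(f)\|_\infty\le(\tau-1)\|f\|_\infty .
\end{equation}
This is our only use of mixing. When $\pi(f)=0$, it shows that
$\hat f=\sum_{k\ge1}\MK^kf$ is well defined, and
\begin{equation}\label{eq:poisson}
\|\hat f\|_\infty\le(\tau-1)\|f\|_\infty,\qquad
\E_k[(f+\hat f)(Z_{k+1})]=\hat f(Z_k).
\end{equation}
Let $\SM$ be the asymptotic covariance of $n^{-1/2}\sum_{k<n}\eps(Z_k)$. Its
trace is\footnote{The formula for $\SM$ displayed in DMNS starts the series at
$k=0$. That only increases the trace, so our bounds hold under either reading.}
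\begin{equation}\label{eq:sigma}
\Tr\SM=\pi(\|\eps\|^2)+2\sum_{k\ge1}\E_\pi[\eps(Z_0)^\top\eps(Z_k)]=\pi(w),
\qquad w=\|\eps\|^2+2\eps^\top\hat\eps .
\end{equation}

\begin{theorem}\label{th:mk}
Assume A1, A2 and UGE. Let $p\ge2$, let $n\ge\tm$ be even, and take
$\alpha=c/(pn^{2/3}\tm^{1/3})$ with $0<c\le\cA/3$. Then
\begin{multline}\label{eq:mk}
\|\err\|_p\le\sqrt{\frac{2\e p\Tr\SM}{n}}
+220\sqrt{\frac{\kq}{ac}}\;p\,\se\Bigl(\frac{\tm}{n}\Bigr)^{2/3}\\
+\frac{22\sqrt{\kq}\,p}{c}\Bigl(\frac{\tm}{n}\Bigr)^{1/3}\|\theta_0-\ts\|
\exp\Bigl\{-\frac{ac}{8p}\Bigl(\frac n{\tm}\Bigr)^{1/3}\Bigr\}.
\end{multline}
\end{theorem}

This contains Theorem~3 of DMNS. There, $c$ is of order $1/(1+\log d)$, the
remainder is of order $\se\{p(\tm/n)^{2/3}\log n+p^2\tm/n\}$, and the initial
error carries the prefactor $p\sqrt n$.

\paragraph{Bound for the non-averaged iterates.}
We measure the step size by
\[
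\eta=\alpha p\tau/\cA .
\]

\begin{proposition}\label{pr:mk}
Assume A1, A2 and UGE. For $p\ge2$, $0<\eta\le1$ and $k\ge0$,
\[
\|x_k\|_p\le X_k^{(\mathrm M)}:=2\sqrt{\kq}\,\e^{-\alpha ak/4}\|x_0\|
+4\sqrt\eta\,\se/\CA .
\]
\end{proposition}

The proof is a drift inequality for $(|x|^2+r^2)^{p/2}$, where
$r=\sqrt\eta\se/\CA$ is the anticipated size of the error. With this $r$, one
step changes $(|x|^2+r^2)^{1/2}$ by a fraction of at most $1/(5p\tau)$, so
additive and multiplicative noise are handled together. The Poisson correction
is applied to the Lyapunov function rather than to the iterate. It is therefore
never squared, and the step size pays only one power of $\tau$.

\paragraph{Plan of the proof of Theorem~\ref{th:mk}.}
By \eqref{eq:poisson}, each sum in \eqref{eq:avg} is close to a martingale. The
increments of this martingale can be $\tau$ times larger than the summands,
which is too large for a direct use of Lemma~\ref{lem:mart}. Over a block of
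$\ell\ge\tau$ steps, however, the corrections telescope. Moreover, for $\Sadd$
the conditional variance of a block is at most $\ell\Tr\SM+3\tau^2\se^2$,
whatever the past. This bound is deterministic, so no concentration estimate
for the quadratic variation is needed. Blocks of length about $\tau/\sqrt\eta$
give the following result.

\begin{theorem}\label{th:mkgen}
Assume A1, A2 and UGE. For $p\ge2$, even $n\ge2$ and
$0<\alpha\le\cA/(3p\tm)$,
\[
\|\err\|_p\le\sqrt{\frac{2\e p\Tr\SM}{n}}
+\Bigl\{\frac{10}{\alpha n}+3\CA\sqrt\eta\Bigr\}X_{n/2}^{(\mathrm M)}.
\]
\end{theorem}

This implies Theorem~4 of DMNS, again including its explicit constants. Their
Corollary~2 follows from Theorem~\ref{th:mk} and Markov's inequality.

\begin{corollary}
Let $\delta\in(0,1)$ and take $p=\log(3\e/\delta)$ in Theorem~\ref{th:mk}.
With probability at least $1-\delta$, $\|\err\|$ is at most $\e$ times the
right-hand side of \eqref{eq:mk}.
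\end{corollary}

\appendix

\section{Constants and comparison with DMNS}\label{app:const}

Here we check that our statements contain those of DMNS. Nothing in this
appendix is used in the proofs. Constants not defined above are theirs.

\paragraph{Step sizes.}
By \eqref{eq:geom}, their threshold
$\alpha_\infty=a\|\bA\|_Q^{-2}\wedge(2a)^{-1}$ is at least $\cA$. Their
Theorem~1 thus uses $c=\cA/(1+\log d)$, and their Theorem~2 requires
$\alpha<\cA/\{p(1+\log d)\}$. Their Theorem~3 uses
$c=\alpha_\infty^{(\mathrm M)}\wedge\{\cA^{(\mathrm M)}/(1+\log d)\}$, and
their Theorem~4 requires $\alpha\le\cA^{(\mathrm M)}/\{p(1+\log d)\tm\}$. Since
$\cA^{(\mathrm M)}\le a/(384\kq\CA^2)=\cA/48$, all these choices are admissible
here. For both values of $c$ we have $1/c\le C(\kq,a,\CA)(1+\log d)$, a factor
that their notation $\lesssim_d$ absorbs.

\paragraph{Theorem 2 of DMNS.}
Divide their bound by $\sqrt{n/2}$, use
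$\mathsf D_2\ge\mathsf D_1=\sqrt{2\kq}/a$, and drop nonnegative terms. The
bound is then seen to be at least
\begin{multline*}
60\e\sqrt{\frac{2p\Tr\SI}n}+\frac{120p\se}{n}
+\Bigl(\frac4{\alpha n}+\CA\sqrt{\frac{2p}n}\Bigr)
\sqrt{\frac{2\kq\alpha p}{a}}\,\se\\
+\sqrt{\kq}\Bigl(\frac4{\alpha n}+\CA\Bigr)\e^{-\alpha an/8}\|x_0\|,
\end{multline*}
which dominates the bound of Theorem~\ref{th:iidgen} term by term.

\paragraph{Theorem 4 of DMNS.}
Proceed in the same way, using $\mathsf D_2^{(\mathrm M)}\ge50\sqrt{\kq}/a$,
$\mathsf D_{J,1}^{(\mathrm M)}\ge64\kq\CA/a^2$ and $\log(1/(\alpha a))\ge1$.
Their bound is at least
\begin{multline*}
60\e\sqrt{\frac{2p\Tr\SM}n}
+\Bigl(\frac{400}n\sqrt{\frac{\kq p\tm}{a\alpha}}
+512\,\frac{\kq\CA^2\alpha p\tm}{a}\Bigr)\se\\
+\sqrt{\kq}\Bigl(\frac{29}{\alpha n}+7\CA\Bigr)\e^{-\alpha an/24}\|x_0\|.
\end{multline*}
When expanded, Theorem~\ref{th:mkgen} gives a bound of the same form, with
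$\sqrt\e,196,288,20,6$ in place of $60\e,400,512,29,7$ and with
$\e^{-\alpha an/8}$ as the exponential factor.

\begin{remark}\label{rem:misprint}
Substituting the tuned step sizes in Theorems~2 and~4 of DMNS gives the factors
$\e^{-\alpha an/8}$ and $\e^{-\alpha an/24}$. The exponents printed in their
Theorems~1 and~3, and in the corollaries, omit $a$. We read those statements
with $a$ restored, because they are false without it. Indeed, take $d=1$,
$\A\equiv1/100$ and $\bb\equiv0$. Then $\eps=0$ and
$\|\err\|\ge\e^{-\alpha n/50}\|\theta_0\|/100$, whereas the printed bounds are
$O(\sqrt n\,\e^{-\alpha n/24})$, with $\alpha n$ growing like a power of $n$.
\end{remark}

\section{Proofs in the independent case}\label{app:iid}

\subsection{Proof of Proposition~\ref{pr:iid}}

By \eqref{eq:geom},
$|x-\alpha\bA x|^2\le(1-2\alpha a+\alpha^2\kq\CA^2)|x|^2$ and
$|\tA(z)x+\eps(z)|\le\sqrt{\kq}(\CA|x|+\se)$. Apply Lemma~\ref{lem:mart}(a) to
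\eqref{eq:rec} with $U=x_k-\alpha\bA x_k$. Since $\alpha\le\cA/p$,
\[
|x_{k+1}|_p^2\le(1-2\alpha a+2p\alpha^2\kq\CA^2)|x_k|_p^2+2p\alpha^2\kq\se^2
\le(1-\alpha a)|x_k|_p^2+2p\alpha^2\kq\se^2 .
\]
Hence $|x_k|_p^2\le\e^{-\alpha ak}|x_0|^2+2\kq\alpha p\se^2/a$. Take square
roots and use \eqref{eq:geom}. \qed

\subsection{Proof of Theorems~\ref{th:iid} and~\ref{th:iidgen}}

We have $\|x_k\|_p\le X_m$ for all $k\ge m$. Lemma~\ref{lem:mart}(b) gives
$\|\Sadd\|_p\le(\e pm\Tr\SI)^{1/2}+p\se$. The triangle inequality and
Lemma~\ref{lem:mart}(a) give $\|\Smul\|_p\le(m\wedge\sqrt{pm})\,\CA X_m$.
Inserting these bounds in \eqref{eq:avg} proves Theorem~\ref{th:iidgen}.

Now let $\alpha=c/(p\sqrt n)$. As $c\CA\le1/8$, the expression in braces in
Theorem~\ref{th:iidgen} is at most $5p/(c\sqrt n)$. Also
$\sqrt{\alpha p}=\sqrt c\,n^{-1/4}$, and $ac\le1/8$ gives
$2+5\sqrt{2\kq/(ac)}\le8\sqrt{\kq/(ac)}$. Theorem~\ref{th:iid} follows. \qed

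\section{Proofs in the Markov case}\label{app:mk}

\subsection{Proof of Proposition~\ref{pr:mk}}

Define
\[
r=\sqrt\eta\,\se/\CA,\qquad N(x)=(|x|^2+r^2)^{1/2},\qquad V=N^p,\qquad
\gamma=\alpha\CA\sqrt{2\kq/\eta}.
\]
The function $N$ is $1$-Lipschitz and $V$ is $C^2$, even when $r=0$. With
respect to $\langle\cdot,\cdot\rangle$, the Hessian of $V$ is
$pN^{p-2}\mathrm I+p(p-2)N^{p-4}\,x\otimes x$, and
\begin{equation}\label{eq:V}
\nabla V(x)=pN(x)^{p-2}x,\qquad |\nabla^2V(x)u|\le p(p-1)N(x)^{p-2}|u| .
\end{equation}
The definition of $\eta$ gives $p\tau\gamma^2=\alpha a/4$, so that
$(p\tau\gamma)^2=a\cA\eta/4\le1/32$. Hence $p\tau\gamma\le1/5$ and
$(1+\gamma)^p\le5/4$. Moreover, for any matrix $H$ with $\|H\|\le\CA$,
\begin{equation}\label{eq:rel}
\alpha|Hx|\le\gamma|x|,\qquad
\alpha|Hx+\eps(z)|\le\alpha\CA\sqrt{\kq/\eta}\,(|x|+r)\le\gamma N(x).
\end{equation}
In particular $|x_{k+1}-x_k|\le\gamma N(x_k)$, and $N\le(1+\gamma)N(x_k)$ on
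the segment $[x_k,x_{k+1}]$.

Let $F_x(z)=\alpha\langle\nabla V(x),\tA(z)x+\eps(z)\rangle$, so that
$\pi(F_x)=0$. By \eqref{eq:V} and \eqref{eq:rel}, we have
$|F_x(z)|\le p\gamma V(x)$ and $|\nabla_xF_x(z)|\le p^2\gamma N(x)^{p-1}$.
Taylor's formula on the segment, with \eqref{eq:rec} and \eqref{eq:geom}, gives
the pathwise bounds
\begin{align}
V(x_{k+1})&\le V(x_k)-\alpha ap\,N(x_k)^{p-2}|x_k|^2-F_{x_k}(Z_{k+1})
+\tfrac54p^2\gamma^2V(x_k),\label{eq:taylor}\\
\|F_{x_{k+1}}-F_{x_k}\|_\infty&\le\tfrac54p^2\gamma^2V(x_k).\label{eq:lip}
\end{align}

Set $W_k=V(x_k)-\hat F_{x_k}(Z_k)$. By \eqref{eq:poisson} and
$p\tau\gamma\le1/5$,
\begin{equation}\label{eq:WV}
\tfrac45V(x_k)\le W_k\le\tfrac65V(x_k).
\end{equation}
Replacing $\hat F_{x_{k+1}}$ by $\hat F_{x_k}$ in $W_{k+1}$ costs at most
$\tau-1$ times the right-hand side of \eqref{eq:lip}. Since $x_k$ is
$\mathcal F_k$-measurable,
$\E_k[(F_{x_k}+\hat F_{x_k})(Z_{k+1})]=\hat F_{x_k}(Z_k)$. Therefore
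\eqref{eq:taylor} yields
\[
\E_k[W_{k+1}]\le W_k-\alpha ap\,N(x_k)^{p-2}|x_k|^2
+\tfrac54\tau p^2\gamma^2V(x_k).
\]
Write $\beta=\tau p^2\gamma^2=\alpha ap/4<1$. Considering the cases $N\ge2r$
and $N<2r$ shows that $4r^2N^{p-2}\le V+(2r)^p$, that is,
$4N^{p-2}|x|^2\ge3V-(2r)^p$. With \eqref{eq:WV}, we obtain
\[
\E_k[W_{k+1}]\le W_k-\tfrac74\beta V(x_k)+\beta(2r)^p
\le(1-\beta)W_k+\beta(2r)^p .
\]
Iterating and using \eqref{eq:WV} again,
$\E[V(x_k)]\le\frac32\{\e^{-\beta k}V(x_0)+(2r)^p\}$. Thus
\[
\|x_k\|_p\le\sqrt{3/2}\,\{\e^{-\alpha ak/4}(|x_0|+r)+2r\}
\le2\sqrt{\kq}\,\e^{-\alpha ak/4}\|x_0\|+4r,
\]
as claimed. \qed

\subsection{Proof of Theorems~\ref{th:mk} and~\ref{th:mkgen}}

Write $s=\se$, $\sigma^2=\Tr\SM$, $X=X_m^{(\mathrm M)}$ and $B=\CA X$. By
Proposition~\ref{pr:mk}, $\|x_k\|_p\le X$ for all $k\ge m$. Let
$\ell=\lceil\tau/\sqrt\eta\,\rceil\le2\tau/\sqrt\eta$. The definitions and
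\eqref{eq:geom} give
\begin{equation}\label{eq:scales}
\tau\le\sqrt\eta\,\ell\le\ell,\qquad
4\sqrt\eta\,s\le B,\qquad
\alpha\CA p\tau\le\eta/8,\qquad
p\ell B\le\sqrt\eta\,X/(4\alpha).
\end{equation}
Partition $\{m,\dots,n-1\}$ into $J\le m/\ell+1$ consecutive blocks
$\{i,\dots,j-1\}$ of length at most $\ell$.

Both $\Sadd$ and $\Smul$ are of the form $S_{m:n}$, where
$S_{i:j}=\sum_{k=i}^{j-1}f_k(Z_{k+1})$, with $f_k=\eps$ and
$f_k=\tA(\cdot)x_k$ respectively. By \eqref{eq:poisson}, the variables
$D_{k+1}=(f_k+\hat f_k)(Z_{k+1})-\hat f_k(Z_k)$ are martingale differences.
Their sums $M_{i:j}=\sum_{k=i}^{j-1}D_{k+1}$ satisfy
\begin{equation}\label{eq:gordin}
M_{i:j}-S_{i:j}=\hat f_j(Z_j)-\hat f_i(Z_i)
-\sum_{k=i}^{j-1}(\hat f_{k+1}-\hat f_k)(Z_{k+1}),\qquad m\le i<j\le n .
\end{equation}
We regard $M_{m:n}$ as a sum of $J$ martingale differences $M_{i:j}$, one for
each block.

\paragraph{The additive sum.}
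Here \eqref{eq:gordin} gives $\|M_{i:j}-S_{i:j}\|\le2\tau s$, so
$\|M_{i:j}\|\le3\ell s$ for each block. The function $w$ in \eqref{eq:sigma}
satisfies $\|\eps+\hat\eps\|^2=w+\|\hat\eps\|^2$, whence
\[
\E_k[\|D_{k+1}\|^2]
=\E_k\bigl[w(Z_{k+1})+\|\hat\eps(Z_{k+1})\|^2\bigr]-\|\hat\eps(Z_k)\|^2 .
\]
Apply $\E_i$ and sum over $k$. The terms in $\hat\eps$ telescope, and
\eqref{eq:mix} with $\|w\|_\infty\le2\tau s^2$ gives
\[
\E_i[\|M_{i:j}\|^2]\le\sum_{k=1}^{j-i}\MK^kw(Z_i)+\tau^2s^2
\le(j-i)\sigma^2+3\tau^2s^2 .
\]
By Lemma~\ref{lem:mart}(b), and since $4\tau s\le\ell B$ and $2\tau\le p\ell$,
\begin{equation}\label{eq:add}
\|\Sadd\|_p\le\sqrt{\e p(m\sigma^2+3J\tau^2s^2)}+3p\ell s+2\tau s
\le\sqrt{\e pm}\,\sigma+\ell B\sqrt{pJ}+4p\ell s .
\end{equation}

\paragraph{The multiplicative sum.}
Now $\|f_k(Z_{k+1})\|_p\le B$ and $\|\hat f_k(Z_k)\|_p\le\tau B$. By
\eqref{eq:rec} and \eqref{eq:scales},
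\[
\|(\hat f_{k+1}-\hat f_k)(Z_{k+1})\|_p\le\tau\CA\|x_{k+1}-x_k\|_p
\le\alpha\tau\CA(B+s)\le\sqrt\eta\,B .
\]
So \eqref{eq:gordin} gives
$\|M_{i:j}-S_{i:j}\|_p\le2\tau B+(j-i)\sqrt\eta\,B$, and
$\|M_{i:j}\|_p\le4\ell B$ for each block. By Lemma~\ref{lem:mart}(a),
\begin{equation}\label{eq:mul}
\|\Smul\|_p\le4\ell B\sqrt{pJ}+p\ell B+m\sqrt\eta\,B .
\end{equation}

\paragraph{Conclusion.}
By \eqref{eq:scales}, each of $4p\ell s$ and $p\ell B$ is at most
$X/(4\alpha)$, and
\[
\ell B\sqrt{pJ}\le p\ell B+\sqrt{p\ell B\cdot mB}
\le\frac X{4\alpha}+\frac12\sqrt{\frac X\alpha\cdot m\sqrt\eta\,B}
\le\frac X{2\alpha}+\frac{m\sqrt\eta\,B}4 .
\]
Inserting \eqref{eq:add} and \eqref{eq:mul} in \eqref{eq:avg}, we find
\[
m\,\|\err\|_p\le\sqrt{\e pm}\,\sigma+5X/\alpha+\tfrac94m\sqrt\eta\,B,
\]
which proves Theorem~\ref{th:mkgen}.

For Theorem~\ref{th:mk}, put $\rho=(\tm/n)^{1/3}\le1$. Then
$\eta=3c\rho^2/\cA\le\rho^2$ and $1/(\alpha n)=p\rho/c$. As $3c\CA\le1/8$, the
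expression in braces in Theorem~\ref{th:mkgen} is at most $11p\rho/c$. Finally,
$4\sqrt\eta/\CA\le20\rho\sqrt{\kq c/a}$, and \eqref{eq:mk} follows. \qed

\section{Proof of the martingale lemma}\label{app:tech}

Let $|\cdot|$ be the norm of any inner product on $\R^d$. The formulas
\eqref{eq:V} for $V(x)=(|x|^2+r^2)^{p/2}$ hold for every such norm and every
$r\ge0$.

\paragraph{Part (a).}
Take $r>0$ and $g(t)=\E[V(U+tY)]$. Then $g'(0)=0$, and \eqref{eq:V} with
H\"older's inequality gives $g''\le p(p-1)g^{1-2/p}|Y|_p^2$. As $2/p\le1$,
\[
(g^{2/p})''\le(2/p)\,g^{2/p-1}g''\le2(p-1)|Y|_p^2 .
\]
Thus $g(1)^{2/p}\le g(0)^{2/p}+(p-1)|Y|_p^2$, and we let $r\to0$. The second
assertion follows by induction.

\paragraph{Part (b).}
Let $M_j=Y_1+\dots+Y_j$ and $u_j=\{p^2b^2+\e p(v_1+\dots+v_j)\}^{1/2}$. We show
by induction that $|M_j|_p\le u_j$, the case $j=0$ being trivial. Taylor's
formula and \eqref{eq:V} with $r=0$ give
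\[
|M_j|^p\le|M_{j-1}|^p+\langle\nabla V(M_{j-1}),Y_j\rangle
+\tfrac12p^2(|M_{j-1}|+b)^{p-2}|Y_j|^2 .
\]
Condition on $\mathcal G_{j-1}$ and then take expectations. By the inequalities
of Jensen and Minkowski, and since $b\le u_{j-1}/p$,
\[
\E[|M_j|^p]\le u_{j-1}^p+\tfrac12p^2v_j(u_{j-1}+b)^{p-2}
\le u_{j-1}^p+\tfrac p2\,u_{j-1}^{p-2}\cdot\e pv_j\le u_j^p .
\]
The last step is the convexity of $t\mapsto t^{p/2}$. \qed

\begin{thebibliography}{99}
\small

\bibitem[Agrawal et~al.(2026)]{AMZ}
S.~Agrawal, S.~T. Maguluri and M.~Zubeldia.
Concentration of general stochastic approximation under heavy-tailed Markovian
noise. arXiv:2605.20999, 2026.

\bibitem[Aguech et~al.(2000)]{AMP}
R.~Aguech, E.~Moulines and P.~Priouret.
On a perturbation approach for the analysis of stochastic tracking algorithms.
\emph{SIAM J. Control Optim.} 39, 2000.

\bibitem[Benveniste et~al.(1990)]{BMP}
A.~Benveniste, M.~M\'etivier and P.~Priouret.
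\emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem[Butyrin et~al.(2026)]{BMNS}
B.~Butyrin, E.~Moulines, A.~Naumov and S.~Samsonov.
Sharp Gaussian approximation for Polyak--Ruppert averaged linear stochastic
approximation. arXiv:2611.15442, 2026.

\bibitem[Durmus et~al.(2021)]{Tight}
A.~Durmus, E.~Moulines, A.~Naumov, S.~Samsonov, K.~Scaman and H.-T. Wai.
Tight high probability bounds for linear stochastic approximation with fixed
stepsize. arXiv:2106.01257, 2021.

\bibitem[Durmus et~al.(2022)]{DMNS}
A.~Durmus, E.~Moulines, A.~Naumov and S.~Samsonov.
Finite-time high-probability bounds for Polyak--Ruppert averaged iterates of
linear stochastic approximation. arXiv:2207.04475, 2022.
Published in \emph{Math. Oper. Res.} 50(2):935--964, 2025.

\bibitem[Durmus et~al.(2023)]{Ros}
A.~Durmus, E.~Moulines, A.~Naumov, S.~Samsonov and M.~Sheshukova.
Rosenthal-type inequalities for linear statistics of Markov chains.
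arXiv:2303.05838, 2023.

\bibitem[Gordin(1969)]{Gordin}
M.~I. Gordin. The central limit theorem for stationary processes.
\emph{Dokl. Akad. Nauk SSSR} 188, 1969.

\bibitem[Huang et~al.(2022)]{HNTW}
D.~Huang, J.~Niles-Weed, J.~A. Tropp and R.~Ward.
Matrix concentration for products. \emph{Found. Comput. Math.} 22, 2022.

\bibitem[Kushner and Yin(2003)]{KY}
H.~J. Kushner and G.~G. Yin.
\emph{Stochastic Approximation and Recursive Algorithms and Applications}.
Springer, second edition, 2003.

\bibitem[Levin et~al.(2025)]{LNS}
I.~Levin, A.~Naumov and S.~Samsonov.
High-order error bounds for Markovian LSA with Richardson--Romberg
extrapolation. arXiv:2508.05570, 2025.

\bibitem[Mou et~al.(2020)]{Mou20}
W.~Mou, C.~J. Li, M.~J. Wainwright, P.~L. Bartlett and M.~I. Jordan.
On linear stochastic approximation: fine-grained Polyak--Ruppert and
non-asymptotic concentration. \emph{Conference on Learning Theory}, 2020.

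\bibitem[Mou et~al.(2021)]{Mou21}
W.~Mou, A.~Pananjady, M.~J. Wainwright and P.~L. Bartlett.
Optimal and instance-dependent guarantees for Markovian linear stochastic
approximation. arXiv:2112.12770, 2021.

\bibitem[Pinelis(1994)]{Pinelis}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach
spaces. \emph{Ann. Probab.} 22:1679--1706, 1994.

\bibitem[Polyak and Juditsky(1992)]{PJ}
B.~T. Polyak and A.~B. Juditsky.
Acceleration of stochastic approximation by averaging.
\emph{SIAM J. Control Optim.} 30:838--855, 1992.

\bibitem[Rio(2009)]{Rio}
E.~Rio. Moment inequalities for sums of dependent random variables under
projective conditions. \emph{J. Theoret. Probab.} 22:146--163, 2009.

\bibitem[Ruppert(1988)]{Ruppert}
D.~Ruppert. Efficient estimations from a slowly convergent Robbins--Monro
process. Technical Report 781, Cornell University, 1988.

\bibitem[Samsonov et~al.(2023)]{STNM}
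S.~Samsonov, D.~Tiapkin, A.~Naumov and E.~Moulines.
Improved high-probability bounds for the temporal difference learning algorithm
via exponential stability. arXiv:2310.14286, 2023.

\bibitem[Srikant and Ying(2019)]{SY}
R.~Srikant and L.~Ying.
Finite-time error bounds for linear stochastic approximation and TD learning.
arXiv:1902.00923, 2019.

\bibitem[Zhang and Xie(2026)]{ZX}
Y.~Zhang and Q.~Xie.
Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and
stochastic approximation. arXiv:2609.09480, 2026.

\end{thebibliography}
\end{document}
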